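# A Two-Store Proof of the 1/4 Guarantee for Recommendations at Checkout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of recommending add-ons at checkout when inventory is limited and an oblivious adversary chooses the arrivals. Chen, Ma, Simchi-Levi, and Xin obtained a competitive ratio of $1/4-\varepsilon$ against a linear programming benchmark, assuming known substitutable choice models, downward-closed assortment constraints, and a single-customer optimization oracle. Under the same assumptions, we give a short proof that a simpler algorithm attains $1/4$. It operates two stores, one real and one simulated, with a fair coin deciding which is which. It recommends greedily, and withdraws an item from the recommendations once the two stores together have sold one store's starting inventory. The analysis consists of counting on each sample path and taking one expectation. Changing the weights in the greedy step improves the guarantee to $\frac12\big(1-(1+1/B)^{-B}\big)$, where $B$ is the smallest starting inventory.

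**Keywords:** revenue management • assortment planning • online algorithms • competitive ratio

## 1. Introduction

A shopper who puts a camera in an online cart is often shown a few lenses before paying. The retailer learns what to recommend from the cart itself, so no purchase history is needed. When stock is scarce, however, these recommendations have a hidden cost. The last lens, sold today as an add-on, might have brought another shopper to the checkout tomorrow, and that shopper might have bought something far more profitable with it. Chen et al. [5] formalized this trade-off and found an online algorithm with a constant-factor guarantee. This paper gives a short, self-contained proof of their guarantee by means of a different algorithm.

### 1.1. Model and Main Difficulty

Each customer comes for a *primary item*. If it is in stock, she buys it and is shown an assortment of add-ons, from which she chooses at random. Otherwise she leaves. An add-on sale therefore needs two items to be available at the same moment. Both availabilities are random, and earlier recommendations correlate them.

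### 1.2. Benchmark and Main Result

As in [5], we compare expected revenue with the value of a linear program (LP) that knows all arrivals in advance. The main theorem of [5] provides, for each $\varepsilon>0$, an online algorithm that earns a fraction $1/4-\varepsilon$ of this value in time polynomial in $1/\varepsilon$ and the instance parameters.

Our Theorem 1 obtains the fraction $1/4$ under the same assumptions, which are listed in Section 2.1. Each customer requires at most two calls to the assortment oracle and one simulated choice.

### 1.3. Directly Related Results

The closest work is [5], and we know of no other proof of its guarantee. Its algorithm is greedy subject to a *protection level in expectation*: on average, at most half of an item's inventory may be sold as add-ons. To enforce this, the algorithm repeatedly simulates its own history, estimates expected sales, and randomizes at the points where the estimates reach their limits. The protection principle and the use of simulation are due to those authors. We change how the principle is enforced.

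Two older results account for the two factors of $1/2$. Golrezaei et al. [7] showed by a sample-path argument that greedy is $1/2$-competitive for assortment planning without primary items. Our charging argument adapts theirs. Ball and Queyranne [2] studied protection levels for a single resource with two fares, where protecting half of the capacity guarantees half of the optimum.

### 1.4. The Two-Store Technique

Give each of two stores the full starting inventory, $b_j$ units of item $j$, and send every customer to both. Allow $j$ to be recommended only while the stores' combined sales of $j$ are below $b_j$. This rule has three consequences on every sample path.

1. An item that may be recommended is in stock in both stores.
2. An item that may no longer be recommended has sold at least $b_j$ units, which is all that the LP can sell.
3. The two stores together serve at least as many customers of each type as the LP can.

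With these facts, the usual greedy argument shows that the two stores together earn at least half of the LP value in expectation. A fair coin selects the real store, which costs the other factor of $1/2$.

### 1.5. Comparison with the Earlier Analysis

The proof in [5] must bound the probability that a primary item and an add-on are both in stock, and must control the accumulation of estimation errors. Facts 1 and 3 remove the first task. The second does not arise, because we estimate nothing.

**Table 1.** The two proofs, for $n$ items and $T$ customers.

| | Chen et al. [5] | This paper |
|---|---|---|
| Guarantee | $1/4-\varepsilon$ | $1/4$ |
| Protection rule | Estimated expected sales and randomized breakpoints | One integer counter per item |
| Simulation | $\widetilde O((T+n)^2/\varepsilon^2)$ reruns of the history per estimate | At most one sampled choice per customer |
| Bound on the LP | Dual solution built from expected sales | Splitting the objective in two |
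| Probabilistic tools | Union bounds, Markov-type inequalities, Hoeffding's inequality | Law of total expectation |

Chen et al. [5, Appendix C] also discuss why large inventories and exponential penalty functions do not seem to improve their ratio. With two stores, both help: under the same assumptions, Section 5 gives a guarantee that tends to $(1-1/e)/2\approx0.316$ as the smallest starting inventory grows. That section is not needed for Theorem 1.

### 1.6. Other Related Work

Coordinating a few solutions and following one at random is the idea behind *barely random* online algorithms (Reingold et al. [11]). Two-solution examples for online knapsack appear in Böckenhauer et al. [3] and Han et al. [8]. Cosson and Massoulié [6] develop the view of such algorithms as teams of agents. In our setting the customers are also random, so the store that is not followed needs simulated choices.

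Section 5 uses the exponential balancing method of [4, 7, 9, 10]. The factor $1-(1+1/B)^{-B}$ is familiar from online $b$-matching [1, 9].

### 1.7. Outline

Section 2 states the model and the theorem. Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 treats larger inventories, and Section 6 concludes.

## 2. Model Specification

Write $[n]=\{1,\dots,n\}$. Item $j\in[n]$ has an integer starting inventory $b_j\ge1$ and is never replenished. It earns $r_j$ when sold as a primary item and $r_j^{\rm disc}$ when sold as an add-on, where $r_j\ge r_j^{\rm disc}\ge0$. A customer has *type* $i$ if her primary item is $i$.

### 2.1. Choice Functions

A customer of type $i$ may be shown any assortment from a family $\mathcal A_i$ of subsets of $[n]\setminus\{i\}$. When shown $A$, she buys at most one add-on. She chooses $j$ with probability $q_{ij}(A)$, independently of the past, and $q_{ij}(A)=0$ for $j\notin A$. These probabilities are known, so her choice can be simulated.

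We make the three assumptions of [5] for every type $i$.

1. **Downward closure.** We have $\emptyset\in\mathcal A_i$, and every subset of a member of $\mathcal A_i$ belongs to $\mathcal A_i$.
2. **Substitutability.** If $j\in A'\subseteq A\in\mathcal A_i$, then $q_{ij}(A')\ge q_{ij}(A)$.
3. **Oracle.** Given weights $w_1,\dots,w_n\ge0$, an efficient oracle returns an $A\in\mathcal A_i$ maximizing $\sum_j w_jq_{ij}(A)$.

### 2.2. Problem Definition and Main Result

The types $i_1,\dots,i_T$ are fixed in advance and revealed one at a time. If item $i_t$ is in stock, customer $t$ is *served*: she buys it and is shown an assortment in $\mathcal A_{i_t}$ consisting of items in stock. Otherwise she buys nothing. Let $\mathsf{ALG}$ denote the algorithm's expected revenue.

The benchmark has a variable $y^t(A)\ge0$ for each $t\in[T]$ and $A\in\mathcal A_{i_t}$, representing the probability that customer $t$ is served and shown $A$. Denote the resulting primary and add-on sales of item $j$ by

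$$
x_j=\sum_{t:\,i_t=j}\sum_A y^t(A),\qquad z_j=\sum_{t}\sum_A q_{i_tj}(A)\,y^t(A).
$$

Then $\mathsf{OPT}$ is the value of the following program, which is LP (3) of [5]:

$$
\begin{aligned}
\max\quad&\sum_t\sum_A\Big(r_{i_t}+\sum_j r_j^{\rm disc}q_{i_tj}(A)\Big)y^t(A)\\
\text{s.t.}\quad&x_j+z_j\le b_j\quad(j\in[n]),\qquad \sum_Ay^t(A)\le1\quad(t\in[T]).
\end{aligned}\tag{1}
$$

**Theorem 1.** *Under the assumptions of Section 2.1, Procedure 1 below is an online algorithm with $\mathsf{ALG}\ge\mathsf{OPT}/4$ on every instance and arrival sequence. Per customer, it uses at most two oracle calls, at most one simulated choice, and $O(n)$ other operations.*

## 3. Algorithm

We maintain two stores, each starting with inventories $b_1,\dots,b_n$. Let $s_j$ count the units of $j$ sold so far in the two stores together, whether as primary items or as add-ons. Call $j$ *open* if $s_j<b_j$, and *closed* otherwise.

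**Procedure 1.** Flip a fair coin once to decide whether store 1 or store 2 is the real one. Each customer $t$ *visits* store 1 and then store 2. If the visited store has no unit of $i_t$, nothing happens. Otherwise the visit is served as follows.

1. Let $U$ be the current set of open items. Call the oracle for type $i_t$, with $w_j=r_j^{\rm disc}$ for $j\in U$ and $w_j=0$ for $j\notin U$. Let $A$ be its answer.
2. Sell $i_t$ and offer $A\cap U$. In the real store, observe the customer's choice. In the other store, sample a choice from $q_{i_t\cdot}(A\cap U)$ using fresh randomness.
3. Update this store's inventory and the counters $s_j$.

The offer is feasible: it belongs to $\mathcal A_{i_t}$ by downward closure, and an open item cannot have sold out in either store. The procedure uses no future arrivals, and its cost is as stated in Theorem 1.

Real and simulated choices follow the same law, so the joint history of the two stores is independent of the coin. Hence, if $R$ is the combined revenue of the two stores,

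$$
\mathsf{ALG}=\tfrac12\,\mathbb E[R].\tag{2}
$$

## 4. Analysis

It remains to prove $\mathsf{OPT}\le2\,\mathbb E[R]$. We bound $\mathsf{OPT}$ by a sum of two terms (Lemma 1), count the served visits (Lemma 2), and show that the combined revenue covers each term in expectation (Lemma 3).

Let $a_i$ be the number of customers of type $i$, and let $m_i=\min\{a_i,b_i\}$. For $U\subseteq[n]$, define

$$
v_i(U)=r_i+\max_{A\in\mathcal A_i}\sum_{j\in U}r_j^{\rm disc}q_{ij}(A).
$$

This quantity is nonnegative and nondecreasing in $U$. If $A$ attains the maximum, then so does $A\cap U$, by substitutability. A served visit of type $i$ therefore has expected revenue exactly $v_i(U)$ when the open set is $U$.

### 4.1. Bounding OPT

**Lemma 1.** *For every $U\subseteq[n]$,*

$$
\mathsf{OPT}\le\sum_i m_iv_i(U)+\sum_{j\notin U}r_j^{\rm disc}b_j.
$$

*Proof.* The objective coefficient of $y^t(A)$ in (1) is at most $v_{i_t}(U)+\sum_{j\notin U}r_j^{\rm disc}q_{i_tj}(A)$. The objective is therefore at most $\sum_ix_iv_i(U)+\sum_{j\notin U}r_j^{\rm disc}z_j$. The constraints give $x_i\le\min\{a_i,b_i\}$ and $z_j\le b_j$. □

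### 4.2. Bounding the Revenue of the Two Stores

**Lemma 2.** *On every sample path and for every $i$, at least $m_i$ visits of type $i$ are served.*

*Proof.* If either store serves all of its $a_i$ visits of type $i$, we are done. Otherwise both stores run out of item $i$, so $2b_i$ units are sold. The item closes after the first $b_i$ of these sales. Each of the remaining $b_i$ sales is therefore a primary sale, made in a served visit of type $i$. □

**Lemma 3.** *Let $U^*$ be the random set of items that are open at the end. Then*

$$
\mathbb E\Big[\sum_i m_iv_i(U^*)\Big]\le\mathbb E[R]
\qquad\text{and}\qquad
\mathbb E\Big[\sum_{j\notin U^*}r_j^{\rm disc}b_j\Big]\le\mathbb E[R].
$$

*Proof.* Number the visits $k=1,\dots,2T$. Let $V_k$ be the conditional expected revenue of visit $k$ given the history before it, so that $\mathbb E[R]=\mathbb E[\sum_kV_k]$. That history determines whether the visit is served, and also the open set $U_k$ at its start. Thus $V_k=v_i(U_k)$ for a served visit of type $i$, and $V_k=0$ for an unserved visit.

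Closed items never reopen, so $U_k\supseteq U^*$. By Lemma 2, we have $\sum_kV_k\ge\sum_im_iv_i(U^*)$ on every sample path. This gives the first inequality.

For the second, every $j\notin U^*$ has sold at least $b_j$ units, each at a price of at least $r_j^{\rm disc}$. □

### 4.3. Proof of Theorem 1

Lemma 1 holds for every set, so it holds for $U^*$ on every sample path. Taking expectations and applying Lemma 3 and (2), we obtain

$$
\mathsf{OPT}\le2\,\mathbb E[R]=4\,\mathsf{ALG}.\qquad\square
$$

The next two remarks cover the extensions given in [5, Remark 1 and Appendix B].

**Remark 1 (Approximate Oracles).** Suppose the oracle only guarantees a fraction $\gamma\in(0,1]$ of the maximum. Then $V_k\ge\gamma v_i(U_k)$ for each served visit of type $i$, so the first bound in Lemma 3 becomes $\mathbb E[R]/\gamma$. Nothing else changes. The ratio is at least $\gamma/(2+2\gamma)\ge\gamma/4$.

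**Remark 2 (Several Add-ons).** Suppose a customer may buy any subset of the offered add-ons, one unit of each, and that this subset can be sampled. The proof applies unchanged, provided that the marginal purchase probabilities $q_{ij}(A)$ satisfy the three assumptions of Section 2.1.

**Example 1 (The Analysis Is Tight).** Take five items with unit inventories, no discounts, and prices $\delta,\delta,\delta,1+\delta,1$, where $\delta>0$. At most one add-on can be shown, and it is always bought. Type 1 can be shown item 2, type 2 can be shown item 4 or 5, and type 3 can be shown item 4. The arrivals are $1,2,3$.

The first customer buys add-on 2 in store 1, which closes it. The second is served only in store 2, where she buys add-on 4 and closes it. The third is shown nothing. Including primary sales, $\mathsf{ALG}=(1+7\delta)/2$. The LP can show item 5 to the second customer and item 4 to the third, earning $2+4\delta$. Letting $\delta\to0$ shows that the competitive ratio of Procedure 1 is exactly $1/4$.

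## 5. An Improved Guarantee When Inventories Are Larger

Lemma 2 and identity (2) do not depend on which open items are recommended. We may therefore replace the greedy weights with inventory-balancing weights. Let $c_j=(1+1/b_j)^{b_j}$, and for integers $\ell\ge0$ define the *penalty*

$$
\theta_j(\ell)=r_j^{\rm disc}\cdot\frac{(1+1/b_j)^{\min\{\ell,b_j\}}-1}{c_j-1}.
$$

It is nondecreasing in $\ell$, starts at $0$, and equals $r_j^{\rm disc}$ for $\ell\ge b_j$.

**Theorem 2.** *Let $B=\min_jb_j$. Under the assumptions of Section 2.1, Procedure 1 with weights $w_j=r_j^{\rm disc}-\theta_j(s_j)$ in step 1 satisfies*

$$
\mathsf{ALG}\ge\tfrac12\Big(1-(1+1/B)^{-B}\Big)\mathsf{OPT}.
$$

The guarantee is $1/4$ for $B=1$ and $5/18$ for $B=2$, and it increases to $(1-1/e)/2$.

*Proof.* For a vector $s$ of counters, let

$$
u_i(s)=r_i-\theta_i(s_i)+\max_{A\in\mathcal A_i}\sum_j\big(r_j^{\rm disc}-\theta_j(s_j)\big)q_{ij}(A).
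$$

This is nonnegative and nonincreasing in each counter. The objective coefficient of $y^t(A)$ in (1) is at most $u_{i_t}(s)+\theta_{i_t}(s_{i_t})+\sum_j\theta_j(s_j)q_{i_tj}(A)$. Using $x_i\le m_i$ and $x_j+z_j\le b_j$, we get, for every $s$,

$$
\mathsf{OPT}\le\sum_im_iu_i(s)+\sum_jb_j\theta_j(s_j).\tag{3}
$$

Charge each sale of $j$ the penalty $\theta_j(\ell)$, where $\ell$ is the counter of $j$ just before the sale. Closed items have weight zero, so by substitutability the offered set $A\cap U$ still attains the oracle's maximum. No item is sold twice in one visit. Hence a served visit of type $i$ that starts with counters $s$ has expected revenue $u_i(s)$ net of penalties.

Let $s^*$ be the final counters. The argument of Lemma 3, applied to net revenue, gives

$$
\mathbb E\Big[\sum_im_iu_i(s^*)\Big]\le\mathbb E\Big[R-\sum_j\sum_{\ell=0}^{s_j^*-1}\theta_j(\ell)\Big].
$$

Apply (3) at $s^*$, take expectations, and write $\theta_j(s_j^*)$ as a telescoping sum. This yields

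$$
\mathsf{OPT}\le\mathbb E[R]+\mathbb E\Big[\sum_j\sum_{\ell=0}^{s_j^*-1}\Big(b_j\big(\theta_j(\ell+1)-\theta_j(\ell)\big)-\theta_j(\ell)\Big)\Big].
$$

The summand equals $r_j^{\rm disc}/(c_j-1)$ if $\ell<b_j$, and is nonpositive otherwise. Put $c=(1+1/B)^B$, so that $c\le c_j$ for all $j$. The double sum is then at most $\sum_js_j^*r_j^{\rm disc}/(c-1)\le R/(c-1)$. By (2),

$$
\mathsf{OPT}\le\frac{c}{c-1}\,\mathbb E[R]=\frac{2c}{c-1}\,\mathsf{ALG}.\qquad\square
$$

## 6. Conclusions and Future Directions

The two stores together sell at most $b_j$ units of item $j$ as add-ons, so the real store sells at most $b_j/2$ on average. One simulated store thus enforces the protection level in expectation of Chen et al. with no error. It also turns the inventory estimates in their analysis into statements that hold on every sample path.

We have not determined the best possible competitive ratio. The upper bound in [5] is about $0.43$, and Example 1 shows that improving on $1/4$ for unit inventories requires a change to Procedure 1. It would also be interesting to know whether additional stores can handle customers who need several primary items.
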